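# How Fast Can the Tuning Sequence of Graphical SLOPE Decay?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical SLOPE (Gslope) penalizes the sorted $\ell_1$-norm of a precision matrix. We ask how fast a deterministic tuning sequence $\lambda_1\ge\dots\ge\lambda_m$ may decay if the distant false discovery rate, which counts edges between different components of the true graph, is to be controlled for every Gaussian covariance matrix. Let $\nu_k$ be the expected number of absolute sample correlations exceeding $\lambda_k$ among $p$ independent variables observed $n$ times. Assume that $p=n^{\kappa+o(1)}$ with $\kappa>3/8$ and that $\lambda_1\le n^{-1/2+o(1)}$. For ranks $k$ polynomially smaller than $m=p(p-1)/2$, the frontier is
$$\nu_k^*=\min\{k,\ n^{1/4}\max(1,k/(np))\}.$$
If $\nu_k$ exceeds $\nu_k^*$ by a power of $n$ at a single such rank, the distant false discovery rate tends to one for some nearly singular covariance matrices. Conversely, an explicit sequence within an arbitrarily small power of $n$ of the frontier controls it asymptotically, uniformly over all positive definite covariance matrices. For $p=n$, the weights at these ranks can asymptotically approach $\sqrt{7/8}$ of the Bonferroni value and can go no lower.

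## 1 Introduction

A Gaussian graphical model describes the conditional dependence among $p$ variables through the nonzero entries of the precision matrix $\Theta=\Sigma^{-1}$. When $p$ is large, the graph is commonly estimated by the graphical lasso (Friedman et al., 2008). False edges inside a connectivity component can then be unavoidable, even with unlimited data (Meinshausen, 2008; Heinävaara et al., 2016). Edges between different components behave better. A Bonferroni-type tuning parameter excludes them with prescribed probability for every $\Sigma$ (Banerjee et al., 2008), and the estimated components coincide with those of the thresholded sample covariance matrix (Mazumder and Hastie, 2012).

SLOPE (Bogdan et al., 2015) replaces the single tuning parameter by a decaying sequence. In regression with an orthogonal design, the sequence derived from the procedure of Benjamini and Hochberg (1995) (BH) controls the false discovery rate. Asymptotic extensions cover independent Gaussian predictors, with the sequence inflated by a constant factor (Kos and Bogdan, 2020). They also cover fixed dimension when each null predictor is uncorrelated with all other predictors (Hejný et al., 2023). For the lasso, Breheny (2019) argued that correlation among noise variables only reduces the number selected.

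Sorted penalties were applied to the Gaussian graphical likelihood by Mazza-Anthony et al. (2019) and by Riccobello et al. (2022), who named the method Gslope. The latter paper studies two tuning sequences. A Holm sequence controls the probability of joining distinct components under a dependence assumption, but it stays close to the Bonferroni value at most ranks. The BH sequence gives much more power. In simulations it controlled the *distant* false discovery rate (dFDR), and the authors expected an asymptotic guarantee. The closest subsequent work known to us is Hejný et al. (2026), which derives the limiting error and pattern of Gslope for fixed $p$.

In this article we determine how far the sequence can be lowered while keeping an asymptotic guarantee for all $\Sigma$. Our lower bound applies to every deterministic sequence with $\lambda_1\le n^{-1/2+o(1)}$, when $p=n^{\kappa+o(1)}$ with $\kappa>3/8$, at all ranks polynomially smaller than the number of pairs. A new sequence attains it up to arbitrarily small powers of $n$. In this regime the BH decay is admissible up to rank $n^{1/4}$, must then stop, and may resume at rank $np$.

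The obstruction differs from the failures of the BH testing procedure under Gaussian dependence found by Dobriban (2026) and Lei (2026). Those are repaired by the logarithmic correction of Benjamini and Yekutieli (2001). In our regime neither that correction nor multiplication of the BH weights by any constant helps. The likelihood itself combines a few spurious correlations into a large number of false edges.

## 2 Control of the distant False Discovery Rate by Gslope

### 2.1 Definitions

Let $S$ be the sample correlation matrix of $n$ independent observations from a $p$-variate normal distribution with covariance $\Sigma$. Put $m=p(p-1)/2$. For a deterministic nonzero sequence $\lambda_1\ge\dots\ge\lambda_m\ge0$, Gslope is
$$\widehat\Theta=\arg\min_{\Theta\succ0}\{-\log\det\Theta+\operatorname{tr}(S\Theta)+2J_\lambda(\Theta)\},\qquad J_\lambda(\Theta)=\sum_{k=1}^m\lambda_k|\theta|_{(k)},\tag{1}$$
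where $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ are the moduli of the entries above the diagonal. The factor 2 makes $\lambda_k$ a threshold for correlations, as in the dual problem of Riccobello et al. (2022). Omitting it amounts to halving $\lambda$.

Let $R$ be the number of selected edges, and let $V_d$ count those which join different components of the true graph. Then
$$\mathrm{dFDR}=\mathbb E\,[V_d/\max(R,1)].$$

Let $\rho$ be the sample correlation of two independent normal variables. We describe a tuning sequence by
$$\nu_k=m\,\varepsilon(\lambda_k),\qquad\text{where }\varepsilon(x)=\mathbb P(|\rho|\ge x),$$
and put $\nu_0=0$. The Bonferroni value $\lambda^{Bon}$ has $\nu_k=\alpha$, the Holm sequence has $\nu_k=O(\alpha)$ for $k\le m/2$, and the BH sequence has $\nu_k=\alpha k$. The frontier is
$$\nu_k^*=\min\left\{k,\ n^{1/4}\max\left(1,\frac{k}{np}\right)\right\}.$$

### 2.2 Sequences which cannot control dFDR

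**Theorem 1.** *Let $p=n^{\kappa+o(1)}$ with fixed $\kappa>3/8$, and let $\lambda_1\le n^{-1/2+o(1)}$. Suppose that for a fixed $\eta>0$ there are ranks $r=r_n\le mn^{-\eta}$ with*
$$\nu_r\ge n^\eta\nu_r^*.$$
*Then there are positive definite block diagonal matrices $\Sigma_n$ for which $\mathrm{dFDR}\to1$.*

The proof is given in Appendix B. It also applies along any subsequence of sample sizes.

### 2.3 Sequences which control dFDR

**Theorem 2.** *Let $2\le p\le n^{O(1)}$, and let both $\lambda_1$ and $\lambda_m$ be $n^{-1/2+o(1)}$. Suppose that for a fixed $\eta>0$,*
$$\nu_k\le n^{1/4-\eta}\max\left(1,\frac{k}{np}\right),\qquad k=1,\dots,m.$$
*Then*
$$\sup_{\Sigma\succ0}\mathrm{dFDR}\le2\sum_{k=1}^m\frac{\nu_k-\nu_{k-1}}{k}+o(1).$$

The proof is given in Appendix C. Nothing is assumed about sparsity, eigenvalues, signal strength or the sizes of the components.

Fix $\alpha\in(0,1)$ and $\eta\in(0,1/4)$, and put $k_n=\lfloor n^{1/4-\eta}\rfloor$. With $t_{n-2}(\cdot)$ denoting the Student quantile function, define
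$$\nu_k=\frac{\alpha\min\{k,\ k_n\max(1,k/(np))\}}{2(1+\log k_n)},\qquad
\lambda_k=\frac{t_{n-2}\left(1-\frac{\nu_k}{2m}\right)}{\sqrt{n-2+t^2_{n-2}\left(1-\frac{\nu_k}{2m}\right)}}.\tag{2}$$

**Corollary 3.** *For $2\le p\le n^{O(1)}$, the sequence (2) satisfies $\nu_k\ge n^{-\eta-o(1)}\nu_k^*$ at every rank, and $\sup_{\Sigma\succ0}\mathrm{dFDR}\le\alpha+o(1)$.*

Indeed, the ranks up to $k_n$ contribute at most $\alpha/2$ to the sum in Theorem 2. The others contribute $O(k_n\log m/(np))=o(1)$.

### 2.4 Comparison with the Bonferroni and BH choices

Put $\varphi(\kappa)=1-\frac1{8\kappa}$ for $\kappa\le1$, and $\varphi(\kappa)=\frac12+\frac3{8\kappa}$ for $\kappa\ge1$.

**Corollary 4.** *Let $p=n^{\kappa+o(1)}$ with $\kappa>3/8$.*

*(a) If $\lambda_1\le n^{-1/2+o(1)}$ and $\limsup_n\sup_{\Sigma\succ0}\mathrm{dFDR}<1$, then for each fixed $\eta>0$,*
$$\lambda_k\ge\big(\sqrt{\varphi(\kappa)}-o(1)\big)\lambda^{Bon}\qquad\text{for all }k\le mn^{-\eta}.$$
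*The sequences (2) approach this constant as $\eta\downarrow0$.*

*(b) Every fixed positive multiple of the BH sequence has worst-case dFDR tending to one, even if its level tends to zero as $\alpha_n=n^{-o(1)}$.*

*Proof.* For $x\le n^{-1/2+o(1)}$ with $nx^2\to\infty$, we have $\log(1/\varepsilon(x))\sim nx^2/2$. In particular $n(\lambda^{Bon})^2/2\sim2\kappa\log n$. Let $r=\lfloor mn^{-\eta}\rfloor$.

In (a), Theorem 1 gives $\nu_r\le n^{1/4+(\kappa-1)_++o(1)}$, which is the stated inequality. The sequence (2) attains this exponent up to $2\eta$.

In (b), multiplication by $C$ gives $\nu_r=mn^{-C^2\eta+o(1)}$. This exceeds $n^\eta\nu_r^*$ for small $\eta$. $\square$

## 3 Origin of the frontier

This section is informal and is not used in the proofs.

One component of our example contains a variable $H$ and many pairs of nearly identical variables, which we call twins. They have the approximate form
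$$\xi_u\pm(wH+f\zeta),\qquad w\ll f\ll n^{-1/4},$$
where $\zeta$ is unobserved. The correlations induced by $\zeta$ have size $f^2\ll n^{-1/2}$, so Gslope does not fit them.

Suppose that a pair of twins has a spuriously large correlation with a variable in another component. Gslope assigns almost the entire false edge to one twin, and $\zeta$ decides which one. The same $\zeta$ acts on all pairs, so these decisions are aligned. Each false edge moves the fitted covariance between $H$ and the other component by about $wn^{-1/2}$. Slightly more than $n^{1/4}$ such edges move it beyond the penalty. Gslope must then connect $H$ to the other component, even though the corresponding sample correlation is of ordinary size. Near copies of the variables turn this connection into most of the selected graph.

The second break in the frontier has a simpler cause. The solution satisfies $2J_\lambda(\widehat\Theta)\le p$, so its entry of rank $k$ is at most about $p\sqrt n/k$. Beyond rank $np$ this is below the noise level $n^{-1/2}$, and proportionally more spurious edges are needed for the same effect.

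## 4 Discussion

For $p=n^{\kappa+o(1)}$ with $\kappa>3/8$ and $\lambda_1\le n^{-1/2+o(1)}$, Theorems 1 and 2 give the exact exponent of the largest admissible $\nu_k$ at every rank polynomially smaller than $m$. The Holm sequence can be lowered so that $\nu_k$ grows by a power of $n$. On the scale of the weights, the gain at these ranks is asymptotically less than a factor $\sqrt2$.

The lower bound concerns guarantees which are uniform in $\Sigma$. Its main example has dense, nearly singular components, so it does not conflict with the simulations of Riccobello et al. (2022). Both theorems are asymptotic, and we make no claim about moderate sample sizes. We have not determined the optimal subpolynomial factors, the frontier for $\kappa\le3/8$, or the behaviour at ranks $m^{1-o(1)}$. Data-dependent sequences and $t$-distributed data are also outside our results.

# APPENDIX

## A Notation and optimality conditions

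Put $\sigma=n^{-1/2}$. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le n^{o(1)}y$, uniformly in all indices and entrywise for matrices. We write $x\approx y$ if $x\lesssim y\lesssim x$. An event has *overwhelming probability* if its complement has probability $O(n^{-C})$ for every $C$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $W(x,y)=x^\top Wy$. The indicator vector of a set $u$ is $1_u$, and a vertex is identified with its indicator.

Let $\bar\Phi$ be the standard normal tail function. The density of $\rho$ is proportional to $(1-x^2)^{(n-4)/2}$. Hence, for nonnegative $x,y\lesssim\sigma$ with $|x-y|\le\sigma n^{-\gamma}$ and fixed $\gamma>0$,
$$\varepsilon(y)\sim2\bar\Phi(y\sqrt n)\sim\varepsilon(x),\qquad \mathbb E(|\rho|-x)_+\approx\sigma\varepsilon(x).\tag{3}$$

From now on $\Theta$ denotes the solution of (1), $W=\Theta^{-1}$ and $Z=W-S$. Entries are counted above the diagonal.

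**Lemma 5.** *For every correlation matrix $S$, possibly singular, the solution exists, is unique and is continuous in $S$. The diagonal of $Z$ vanishes, and its upper triangle is a subgradient of $J_\lambda$ at $\Theta$. Moreover, $2J_\lambda(\Theta)\le p$, and each pair $e$ satisfies:*

*(i) if at least $j\ge0$ entries have modulus greater than $|\Theta_e|$, then $|Z_e|\le\lambda_{j+1}$;*

*(ii) if $\Theta_e\ne0$ and at most $j$ entries have modulus at least $|\Theta_e|$, then $Z_e\operatorname{sign}\Theta_e\ge\lambda_j$.*

*Proof.* Since $J_\lambda$ is a norm on the off-diagonal entries, for some $s\in(0,1)$ not depending on $S$ we have
$$\operatorname{tr}(S\Theta)+2J_\lambda(\Theta)\ge\operatorname{tr}\big(((1-s)S+sI)\Theta\big)\ge s\operatorname{tr}\Theta.$$
The objective is therefore coercive uniformly in $S$, and it is strictly convex. This gives existence, uniqueness and continuity. Stationarity gives the subgradient condition, from which $2J_\lambda(\Theta)=\operatorname{tr}(Z\Theta)=p-\operatorname{tr}(S\Theta)\le p$.

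Finally, $J_\lambda$ is the maximum of the linear forms given by the signed permutations of $\lambda$. Each maximizing form satisfies (i) and (ii), and the subdifferential is their convex hull. $\square$

## B Proof of Theorem 1

We may decrease $\eta$. We may also pass to subsequences, so that each case distinction below has the same outcome for all $n$.

### B.1 Reductions

It suffices to find a block diagonal correlation matrix $\Sigma$, possibly singular, with $s$ within-block pairs and $R/s\to\infty$ in probability. By Lemma 5, nonzero entries survive small perturbations of the data. The same property therefore holds for $(1-t_n)\Sigma+t_nI$ with $t_n>0$ small enough, and $V_d\ge R-s$.

For sets of variables $u,v$, put $s_u=1_u/|u|$ and $T_{uv}=\Theta(1_u,1_v)$. By uniqueness, $\Theta$ is invariant under permutations of identical variables. If $a\ne b$ belong to a set $u$ of identical variables, then $1_a-1_b$ is an eigenvector of $W$ with eigenvalue $1-W_{ab}=|Z_{ab}|$. Thus $\Theta_{aa}-\Theta_{ab}=1/|Z_{ab}|$, which gives
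$$-|u|\,\Theta_{ab}=\frac1{|Z_{ab}|}-\frac{T_{uu}}{|u|}.\tag{4}$$

**Small ranks.** Suppose that $r\le n^{1/4}$, so that $\nu_r\ge rn^\eta$. We may assume $rn^\eta=o(p)$. Take $r$ independent pairs of variables with correlation $1/2$, and let all other variables be independent.

If $a$ is isolated in the estimated graph, then $W_{ab}=0$ and $|S_{ab}|\le\lambda_{R+1}$ for all $b\ne a$. With probability tending to one the paired variables are therefore not isolated, and $R\ge r$. Every pair with $|S_{ab}|>\lambda_r$ then has a non-isolated endpoint.

Choose $x\ge\lambda_r$ with $m\varepsilon(x)=rn^\eta$. Among the independent variables the events $|S_{ab}|>x$ are pairwise independent, so $(1+o_{\mathbb P}(1))rn^\eta$ of them occur. The expected number of pairs of these exceedances sharing a vertex is $O(p^3\varepsilon(x)^2)=o(rn^\eta)$. Hence $R\ge rn^\eta/3$ with probability tending to one, as required.

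**Regular ranks.** We may now assume that
$$\nu_r\ge n^{1/4+\eta}\max(1,r/(np)).$$
Fix $\delta>0$ sufficiently small in terms of $\kappa$ and $\eta$, and let $M=\lceil\log n\rceil$. Call a rank $j$ *regular* if $\nu_{Mj}\lesssim\nu_j$. Any $j\in[r,mn^{-\delta}]$ can be increased by a factor $n^{o(1)}$ to become regular. Indeed, among $\lceil\sqrt{\log n}\rceil$ successive ratios $\nu_{M^{i+1}j}/\nu_{M^ij}$, one is at most $m^{1/\sqrt{\log n}}$.

Choose a regular $r_*\approx p^2n^{-20\delta}$ and set
$$\lambda_-=\lambda_{Mr_*},\qquad\varepsilon_*=\varepsilon(\lambda_-),\qquad L=\lceil p^2/r_*\rceil\approx n^{20\delta}.$$
We shall construct a model with $O(r_*)$ within-block pairs in which $R>Mr_*$ with probability tending to one.

**Very small weights.** Suppose that $\varepsilon_*\ge n^{-10\delta}$. Use $\lfloor L/5\rfloor$ independent groups of identical variables, with nearly equal sizes. The matrix $(T_{uv})$ is the inverse of $(W(s_u,s_v))=I+\tilde O(\sigma)$. Thus $T_{uu}\sim1$, and $T_{uv}=-W(s_u,s_v)+\tilde O(L\sigma^2)$ for $u\ne v$.

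By (4), all pairs inside groups are selected, so $R\ge r_*$. By Lemma 5(i), $T_{uv}=0$ then implies $|S(s_u,s_v)|\le\lambda_{r_*}+\tilde O(L\sigma^2)$. Pairwise independence and (3) show that, with probability tending to one, a fraction $\gtrsim\varepsilon_*$ of the pairs of groups violate this inequality. Hence $R\gtrsim n^{10\delta}r_*$.

From now on we assume $\varepsilon_*<n^{-10\delta}$. In particular $\lambda_-\ge\sigma$.

### B.2 Construction

There are two cases.

- **Case I:** $m\varepsilon_*\ge n^{1/4+\eta/2}\max(1,p/n)$. We replace $r$ by $r_*$.
- **Case II:** the opposite inequality holds. Since $m\varepsilon_*\ge\nu_r$, we get $p>n^{1+\eta/2}$ and $\max(r,np)<p^2n^{-\eta/2}$. Also $\varepsilon_*p\lesssim1$. We increase $r$ to a regular rank $\approx\max(r,np)$.

With the new $r$, put $\varepsilon_0=\varepsilon(\lambda_r)\le\varepsilon_*$ and $g=\lceil n^\delta r/(np)\rceil$. In both cases,
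$$\varepsilon_0p^2\gtrsim n^{1/4+\eta/2-\delta}g,\qquad p/g\gtrsim\min(p,n).$$
The ratio $\varepsilon_0/\varepsilon_*$ is $\approx1$ in Case I and $\gtrsim n^{\eta/2}r/p^2$ in Case II. Define
$$c=n^{-\delta},\qquad f=n^{-1/4-\delta},\qquad w=c^2f,\qquad K=n^{1/4+6\delta},\qquad D=n^{1/4-4\delta},$$
$$Q=\left\lfloor\min\left(\frac1{\varepsilon_0},\frac p{gL^2}\right)\right\rfloor,\qquad P=\left\lceil\frac K{\varepsilon_0Q}\right\rceil.$$
Note that $f^2=c^2\sigma$, $D\sigma=cw$, $wc^2K=n^\delta$ and $p/(gL^2)\ge K$. Considering the two possible values of $Q$ gives
$$\begin{gathered}\varepsilon_0PQ\approx K,\qquad Q\gtrsim n^{10\delta},\qquad P+Qg\lesssim p/L^2,\\ \varepsilon_*Q\lesssim1,\qquad\varepsilon_*P\lesssim D,\qquad\varepsilon_0P^2\lesssim n^{1/2+2\delta}+p.\end{gathered}\tag{5}$$

We divide the variables into *cells*. Each cell $u$ has a standard normal variable $\xi_u$. These variables and one further standard normal variable $\zeta$ are independent. The blocks are as follows.

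- Block $A$ contains a *hub* cell $h_0$ with $G_0=\lfloor\sqrt{r_*}\rfloor$ copies of $\xi_{h_0}$. It also contains $P$ *twin* cells $u=\{u+,u-\}$, where
$$X_{u\pm}=\sqrt{1-w^2-f^2}\,\xi_u\pm(w\xi_{h_0}+f\zeta).$$
- Each of $L$ blocks of type $B$ contains a *hub* cell $h$ with $G=\lfloor p/(4L)\rfloor$ copies of $\xi_h$. It also contains $Q$ *leaf* cells $v$, each with $g$ copies of
$$X_v=\sqrt{1-c^2}\,\xi_v+c\,\xi_h.$$
- The remaining $(3/4+o(1))p$ variables form $N_0=2\lfloor p^2/(16r)\rfloor$ *filler* cells. Each filler cell $u$ is a block of copies of $\xi_u$. Their sizes, of order $r/p$, are chosen below.

The number of within-block pairs is $O(r_*)$.

The filler cells serve to place the spurious edges on a nearly constant stretch of the tuning sequence. Lemma 6 will show that five families of entries have the following moduli, up to factors $n^{o(1)}$.

| Entries | Modulus |
|---|---|
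| inside a filler cell | $\sqrt n\,p/r$ |
| inside a hub of type $B$ | $n^{1/2+20\delta}/p$ |
| inside $h_0$ | $n^{1/2+10\delta}/p$ |
| between a twin and $h_0$ | $n^{1/4+7\delta}/p$ |
| between a leaf and its hub | $n^{19\delta}/(gp)$ |

Put $\theta=c^2\sigma\varepsilon_0/\varepsilon_*$. Each modulus in the table is separated by a power of $n$ from the interval $\mathcal I=[\theta/g,\sigma/g]$. The first always lies above $\mathcal I$, by the definition of $g$. The others are placed as follows.

- In Case I with $\kappa\le1$, we have $g=1$. The second and third lie above $\mathcal I$. The fourth lies above if $\kappa\le3/4$, and the fifth if $\kappa\le1/2$. Otherwise they lie below.
- In Case I with $\kappa>1$, the endpoints of $\mathcal I$ are $\approx n^{1/2+17\delta}/p$ and $\approx n^{1/2+19\delta}/p$. The second lies above, and the last three lie below.
- In Case II, $\theta/g\gtrsim n^{1/2+\eta/2-3\delta}/p$, and the last four lie below.

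In all cases $w/p$ also lies below $\mathcal I$ by a power of $n$.

Let $r_0$ be the total size of the families above $\mathcal I$, and let $\ell=\lceil n^\delta(pg+n^{1/2+2\delta})\rceil$. Since $\kappa>3/8$, we have $\ell\le wr$.

Start with nearly equal filler cells. Move variables one at a time from one half of these cells to the other, until their sizes are $1/2$ and $3/2$ of the initial size, up to rounding. Throughout, $r\le r_0=O(r)$, and $r_0$ traverses an interval of length at least $r/2$ in steps $O(p)$. Among the windows $[r_0+1,r_0+\ell]$ so obtained, $\gtrsim1/w$ are disjoint. Since $\lambda_1\lesssim\sigma$, we can fix the sizes so that
$$\tau:=\lambda_{r_0+1}\quad\text{satisfies}\quad\tau-\lambda_{r_0+\ell}\lesssim w\sigma.\tag{6}$$
We have $\tau\ge\lambda_-$, and $\varepsilon(\tau)\approx\varepsilon_0$ because $r$ is regular.

### B.3 Structure of the solution

Call two distinct cells *unrelated* unless one is the hub of the block containing the other. Let $\rho_{uv}$ be the sample correlation of $\xi_u$ and $\xi_v$. For a twin cell $u$, put $d_u=(1_{u+}-1_{u-})/2$. For a leaf cell $v$, let $\rho'_{uv}$ and $\gamma_v$ be the sample correlations of $X_v$ with $\xi_u$ and with $\zeta$.

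With overwhelming probability, the sample covariance matrix of the underlying normal variables is $I+\tilde O(\sigma)$. Expanding products gives $S=\Sigma+\tilde O(\sigma)$, and hence $W=\Sigma+\tilde O(\sigma)$. For unrelated $u,v$ and $a\in u$, $b\in v$, it also gives
$$S_{ab}=\Sigma_{ab}+\rho_{uv}+\tilde O(c\sigma).$$
If $u$ is a twin cell, then $S(d_u,b)\lesssim c^2\sigma$. If in addition $v$ is a leaf cell, then
$$S(d_u,b)=f\gamma_v+\tilde O(w\sigma),\qquad S(s_u,b)=\rho'_{uv}+\tilde O(f\sigma),\qquad\rho'_{uv}=\rho_{uv}+\tilde O(c\sigma).\tag{7}$$

Call an unrelated pair *eligible* if $|\rho_{uv}|\ge\lambda_--\sqrt c\,\sigma$. Call it *strongly eligible* if $|\rho_{uv}|\ge\tau-\sqrt c\,\sigma$. By (3), these events have probabilities $\approx\varepsilon_*$ and $\approx\varepsilon_0$.

For fixed $u$, the $\rho_{uv}$ are independent. By (5) and binomial tail bounds, with overwhelming probability every cell has $\tilde O(1)$ eligible partners in each block of type $B$, and $\tilde O(D)$ in total. Here we use $N_0\approx L$ in Case I and $\varepsilon_*p\lesssim1$ in Case II.

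We work on these events and **assume, for a contradiction, that $R\le Mr_*$**. By Lemma 5, every nonzero entry then satisfies $Z_e\operatorname{sign}\Theta_e\ge\lambda_-$.

**Lemma 6.** *Let $u$ be a cell other than a hub, let $v$ be unrelated to $u$, and let $a\in u$, $b\in v$.*

*(a) The nonzero entries of $\Theta$ in $u\times v$ have a common sign, and there are none unless the pair is eligible. Moreover,*
$$T_{uv}=-\rho_{uv}-Z_{ab}+\tilde O(c\sigma)\lesssim\sigma.$$

*(b) If $u$ is a twin cell and $v$ is a leaf cell, then*
$$Z_{u+,b}-Z_{u-,b}=-2f\gamma_v+\tilde O(w\sigma).$$
*If also $u$ and the hub of $v$ are not eligible, then $T_{uv}=-\rho'_{uv}-Z_{ab}+\tilde O(c^2\sigma)$.*

*(c) The moduli in the table are correct. Every entry joining a hub to an unrelated cell, including another hub, is $\tilde O(w/p)$.*

*Proof.* Let $o$ be the union of the cells unrelated to $u$, and put $U=\Theta_{uo}$ and $t=U^\top\mathbf 1$. If the block of $u$ has a hub $h$, define
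$$W'=W-\frac{Ws_hs_h^\top W}{W(s_h,s_h)},$$
and define $\Sigma'$ in the same way. For a filler cell put $W'=W$ and $\Sigma'=\Sigma$. In both cases $W'\succeq0$ and $W'=\Sigma'+\tilde O(\sigma)$.

When there is a hub, the rows of $\Theta$ indexed by $u$ are constant on $h$ and orthogonal to $Ws_h$, and $W's_h=0$. Thus $\Theta W=I$ always gives
$$\Theta_{uu}W'_{uu}+UW'_{ou}=I,\qquad\Theta_{uu}W'_{uo}+UW'_{oo}=0.\tag{8}$$
The expansions of $S$ show that all entries of $W'_{uu}$ are $1+\tilde O(c^2)$, and that
$$W'_{ab}=\rho_{uv}+Z_{ab}+\tilde O(c\sigma)\lesssim\sigma.\tag{9}$$

*Step 1: the size of $U$.* We use a cone argument of the kind familiar from the lasso (Bickel et al., 2009). By (8),
$$\sum_{a\in u,\,b\in o}U_{ab}W'_{ab}=-\operatorname{tr}(\Theta_{uu}^{-1}UW'_{oo}U^\top)\le0.$$
Insert (9), and use $U_{ab}Z_{ab}\ge\lambda_-|U_{ab}|$ and the definition of eligibility. This yields
$$\sqrt c\,\|U\|_1\lesssim\sum_{v\text{ eligible}}|T_{uv}|.$$

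Consider the coefficient of $\xi_v$ in $\sum_bt_bX_b$, for $v$ unrelated to $u$. It is $(1+o(1))T_{uv}$ if $v$ is not a hub. For a hub, it differs from $T_{uv}$ by at most $c$ times the $\ell_1$-norm of $t$ on that block. The squares of these coefficients sum to at most $\Sigma'(t,t)$. By the Cauchy–Schwarz inequality,
$$\sqrt c\,\|U\|_1\lesssim\sqrt{D\,\Sigma'(t,t)}+c\|U\|_1.$$
Hence $\Sigma'(t,t)\gtrsim(\sigma/w)\|U\|_1^2$. The same bound holds for $W'(t,t)$, since the difference is $\tilde O(\sigma\|U\|_1^2)$.

On the other hand, (8) and (9) give $W'(t,t)\lesssim\sigma\|\Theta_{uu}\mathbf 1\|_1\|U\|_1$. Combining the two bounds, and using the first equation in (8), we obtain
$$\|U\|_1\lesssim w\|\Theta_{uu}\mathbf 1\|_1,\qquad W'_{uu}\Theta_{uu}\mathbf 1=\mathbf 1+\tilde O(\sigma\|U\|_1).\tag{10}$$

We claim that $\|\Theta_{uu}\mathbf 1\|_1\lesssim1+\|U\|_1$. If the entries of $\Theta_{uu}\mathbf 1$ have a common sign, this follows directly from (10). Otherwise $u$ is a twin cell with $\Theta_{u+,u-}<0$. In that case $Z_{u+,u-}\le-\lambda_-$, so
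$$W'(d_u,d_u)=\tfrac12(1-S_{u+,u-}-Z_{u+,u-})-O(w^2)\approx\sigma.$$
Since also $W'_{uu}s_u=\mathbf 1+\tilde O(\sigma)$, the smallest eigenvalue of $W'_{uu}$ is $\approx\sigma$. Applying its inverse to $W'_{uu}(\Theta_{uu}\mathbf 1-s_u)=\tilde O(\sigma+\sigma\|U\|_1)$ proves the claim. Together with (10), the claim gives
$$\|U\|_1\lesssim w,\qquad\|\Theta_{uu}\mathbf 1\|_1\lesssim1,\qquad T_{uu}=1+\tilde O(c^2).\tag{11}$$

*Step 2: differences between twins.* For a twin cell, $\Theta_{u+,u+}\ge1/(1-W_{u+,u-}^2)\gtrsim1/\sigma$. By (11), $y:=-\Theta_{u+,u-}$ is positive and $y\gtrsim1/\sigma$. The eigenvalue bound of Step 1 therefore applies, and (8) gives $y\lesssim1/\sigma$. Thus
$$\Theta_{uu}=4y\,d_ud_u^\top+\tilde O(1),\qquad y\approx1/\sigma.\tag{12}$$

The second equation in (8) now gives $yW'(d_u,b)\lesssim\sigma+\|U\|_1$, so $W'(d_u,b)\lesssim w\sigma$ for $b\in o$. Consequently $W(d_u,b)$ is $\tilde O(w\sigma)$ for $b\notin A$, and $\tilde O(w^2)$ for $b\in o\cap A$. With (7), this proves the first statement of (b).

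It also shows that $Z_{ab}$ is constant up to $\tilde O(c^2\sigma)$ on any pair of unrelated cells. Since $\lambda_-\ge\sigma$, the nonzero entries on such a pair have a common sign.

*Step 3: the totals $T_{uv}$.* Sum the second equation in (8) over its rows. By (11) and Step 2,
$$\Sigma'(t,b)=-W'(s_u,b)+\tilde O(c^2\sigma),\qquad b\in o.\tag{13}$$

Suppose first that $v$ is not a hub. If $v$ is a leaf cell outside the block of $u$, with hub $h'$, put $x_v=s_v-cs_{h'}$. Otherwise put $x_v=s_v$. Then $\Sigma'(t,x_v)=(1+O(c^2))T_{uv}$, so
$$T_{uv}=-W'(s_u,x_v)+\tilde O(c^2\sigma).\tag{14}$$
With (9), this is the formula in (a). At a nonzero entry it implies
$$|T_{uv}|+|Z_{ab}|\le|\rho_{uv}|+\tilde O(c\sigma),\tag{15}$$
which forces eligibility.

Now let $v$ be a hub. Then $\Sigma'(t,s_v)=T_{uv}+\tilde O(c\sigma)$. For a block of type $B$, the error comes from $\tilde O(1)$ eligible leaves, each contributing $\tilde O(c\sigma)$. For block $A$ it is at most $w\|U\|_1\lesssim w^2$. Thus (13) gives (a) and (15) for hubs too.

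If the hub $h'$ is not eligible for $u$, then $T_{uh'}=0$, and so $W'(s_u,s_{h'})\lesssim c\sigma$. For a twin cell $u$ and a leaf cell $v$, we have $W'(s_u,s_v)=W(s_u,s_v)+\tilde O(\sigma^2)$. Inserting these facts and (7) into (14) completes (b).

*Step 4: the table.* For $a\in u$ and the hub $h$ of the same block, expand the identity $1_a^\top\Theta Ws_h=0$. For a twin, (11) and (12) give $|\Theta(a,1_h)|\sim2yw\approx w/\sigma$. For a leaf cell, summing over $a$ gives $|T_{uh}|\sim c$. Dividing by $G_0$ and $gG$ yields the last two rows of the table. The first row follows from (4) and (11).

Consider the matrices $\mathbf T=(T_{hh'})$ and $\mathbf W=(W(s_h,s_{h'}))$ indexed by the hubs. They satisfy $\mathbf T\mathbf W=I-E$, where
$$E_{hh'}=\sum_{a\text{ outside the hubs}}\Theta(1_h,a)W(a,s_{h'}).$$
Cells unrelated to $h$ contribute $\tilde O(D\sigma)$. The cells in the block of $h$ contribute $\tilde O(P+Q)$ if $h'=h$, and $\tilde O((P+Q)w)$ otherwise.

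Since $\mathbf W^{-1}=I+\tilde O(\sigma)$, (5) gives $T_{hh}\lesssim p/L^2$, and $T_{hh'}\lesssim wp/L^2$ for $h'\ne h$. Now (4) yields the remaining rows of the table. Entries between different hubs are $\tilde O(wp/(LG)^2)=\tilde O(w/p)$. Entries between a hub and any other unrelated cell are $\tilde O(\sigma/G)$, which is smaller. $\square$

### B.4 Accumulation of the spurious edges

In the rest of the proof, Markov's inequality turns bounds on expected counts into $\tilde O$ bounds which hold with probability tending to one.

**Ranks.** Apart from the $r_0$ entries in the families above $\mathcal I$, only two kinds of entries can have modulus at least $\theta/g$.

The first kind lies inside twin or leaf cells. There are at most $P+LQg^2\lesssim pg$ such entries.

The second kind joins eligible cells which are not hubs. In Case II, the expected number of such positions is $\tilde O(\varepsilon_*p^2)=\tilde O(p)$. In Case I, those involving a filler cell have modulus $\lesssim\sigma p/r\lesssim w/p$, so they lie below $\mathcal I$. By (5), the expected number of the others is
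$$\lesssim\varepsilon_0(P+LQg)^2\lesssim n^{1/2+2\delta}+pg.$$

With probability tending to one, at most $r_0+\ell$ entries therefore have modulus at least $\theta/g$. By Lemma 5(ii) and (6),
$$|\Theta_e|\ge\theta/g\quad\Longrightarrow\quad Z_e\operatorname{sign}\Theta_e\ge\tau-\tilde O(w\sigma).\tag{16}$$
By (15), such an entry can join unrelated cells only if they are strongly eligible. Entries between a twin and a leaf are $\tilde O(\sigma/g)$, so Lemma 5(i) gives
$$|Z_e|\le\tau\qquad\text{between twins and leaves.}\tag{17}$$

**The choice between twins.** For a twin cell $u$ and a leaf cell $v$, put
$$T_\pm=\Theta(u\pm,1_v),\qquad\Delta_{uv}=T_+-T_-,\qquad Y_{uv}=\operatorname{sign}(\gamma_v)\,(|\rho'_{uv}|-\tau)_+.$$
Both $\Delta_{uv}$ and $Y_{uv}$ are $\tilde O(\sigma)$, and both vanish if the pair is not eligible. If it is eligible but not strongly eligible, then $|\Delta_{uv}|\le2\theta$ and $Y_{uv}=0$.

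Suppose that the pair is strongly eligible, that $|\gamma_v|\ge c^{3/2}\sigma$, and that the hub of $v$ is not eligible for $u$. We claim that
$$\Delta_{uv}=-Y_{uv}+\tilde O(c^2\sigma).\tag{18}$$

If $\max|T_\pm|\ge\theta$, then Lemma 6(b), (16) and (17) give $|T_{uv}|+\tau=|\rho'_{uv}|+\tilde O(c^2\sigma)$. Otherwise $|T_{uv}|<2\theta$ and $|\rho'_{uv}|\le\tau+\tilde O(c^2\sigma)$. In both cases $|T_{uv}|=|Y_{uv}|+\tilde O(c^2\sigma)$.

By symmetry, let $\gamma_v>0$. Lemma 6(b) gives $Z_{u-,b}-Z_{u+,b}\ge w\sigma/\sqrt c$. If $T_{uv}>0$, then (17) gives $Z_{u+,b}\le\tau-w\sigma/\sqrt c$, and (16) forces $T_+<\theta$. If $T_{uv}<0$, the same argument forces $|T_-|<\theta$. In either case $\Delta_{uv}=-|T_{uv}|+O(\theta)$, which proves (18).

**Summation.** Fix a block $B$ with hub $h$, and sum over all twin cells $u$ and all leaf cells $v$ of $B$. The variable $\rho_{uv}$ is independent of $\gamma_v$, and it is independent of $\rho_{uh}$. Also $\mathbb P(|\gamma_v|<c^{3/2}\sigma)=O(c^{3/2})$. Counting each type of pair gives, with probability tending to one,
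$$\sum_{u,v}|\Delta_{uv}+Y_{uv}|\lesssim\theta\varepsilon_*PQ+c^2\sigma K+(c^{3/2}+\varepsilon_*)\sigma K\lesssim c^{3/2}\sigma K.$$

Condition on the samples of $\zeta$ and of $B$. The sums $\sum_vY_{uv}$ are then independent over $u$, with mean $\psi\sum_v\operatorname{sign}\gamma_v$, where $\psi=\mathbb E(|\rho|-\tau)_+\approx\sigma\varepsilon_0$. Each sum is bounded by $Q$, is $\tilde O(\sigma)$ with overwhelming probability, and has expected modulus at most $Q\psi$. The expected conditional variance of their total is therefore $\tilde O(\sigma^2K)$.

Project the centred samples on the direction of the centred sample of $\zeta$. This shows that
$$\operatorname{sign}\gamma_v=\operatorname{sign}\big(\sqrt{1-c^2}\,\omega_v+c\,\omega_h\big)$$
with independent standard normal variables $\omega_v,\omega_h$. Given $\omega_h$, these signs are independent with mean $1-2\bar\Phi(c\omega_h/\sqrt{1-c^2})$. Since $Q\gtrsim c^{-10}$, their sum has modulus $\gtrsim cQ$ with probability tending to one.

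The conditional mean of $\sum_{u,v}Y_{uv}$ thus has modulus $\gtrsim c\sigma K$, which dominates both error terms. Hence
$$\Big|\sum_{u,v}\Delta_{uv}\Big|\gtrsim c\sigma K.\tag{19}$$
The sample events used for this block have the same probability, tending to one, for every block of type $B$. With probability tending to one, (19) therefore holds for at least $L/2$ of them.

### B.5 Edges between the hubs

Put $t_*=\max_{h\ne h_0}|T_{h_0h}|$ and $N_A=\|\Theta_{AA^c}\|_1$. We first show that the entries of $\Theta_{AA^c}$ which do not join two hubs have total modulus $\tilde O(\sigma KL^2)$.

Those with exactly one endpoint in a hub contribute $\tilde O(LD\sigma)$. In Case I the others contribute $\lesssim\sigma\varepsilon_*P(LQ+N_0)\lesssim\sigma KL$. In Case II we have $Q\approx p/(gL^2)\gtrsim N_0$. Strongly eligible pairs then contribute $\tilde O(\sigma KL)$, and the remaining eligible pairs contribute $\lesssim\varepsilon_*Pp\,\theta/g\lesssim\sigma KL^2$. Thus
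$$N_A\lesssim Lt_*+\sigma KL^2.\tag{20}$$

Fix a block $B$ with hub $h$, and put $z=Ws_{h_0}$ and $z'=Ws_h$. The equations $\Theta z=s_{h_0}$ and $\Theta z'=s_h$ give
$$z_A^\top\Theta_{AA^c}z'_{A^c}=-z_A^\top\Theta_{AA}z'_A=-W(s_{h_0},s_h)+z_{A^c}^\top\Theta_{A^cA}z'_A=\tilde O(\sigma+\sigma^2N_A).$$
Up to errors $\tilde O(\sigma)$, the vector $z$ equals $1$ on $h_0$ and $\pm w$ on the twins. Up to the same errors, $z'$ equals $1$ on $h$, $c$ on the leaves of $B$, and $0$ elsewhere.

On the left side, entries between twins and $h$ contribute $\tilde O(wD\sigma)$, and entries between $h_0$ and leaves of $B$ contribute $\tilde O(c\sigma)$. Both contributions are $\tilde O(\sigma)$. Therefore
$$T_{h_0h}=-wc\sum_{u,v}\Delta_{uv}+\tilde O(\sigma+\sigma N_A).\tag{21}$$

Maximizing over $h$ and using (20) gives $t_*\lesssim\sigma KL^2+\sigma Lt_*$. Hence $N_A\lesssim\sigma KL^3=n^{-1/4+66\delta+o(1)}$, and the error in (21) is $\tilde O(\sigma)$.

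Whenever (19) holds, the main term in (21) has modulus $\gtrsim wc^2K\sigma=n^\delta\sigma$, so $T_{h_0h}\ne0$. By permutation invariance, all $G_0G$ edges between $h_0$ and $h$ are then selected. Consequently,
$$R\ge G_0GL/2\approx n^{10\delta}r_*,$$
which contradicts $R\le Mr_*$. Thus $R>Mr_*$ with probability tending to one. $\square$

## C Proof of Theorem 2

All estimates in this appendix are uniform in $\Sigma$, which we may take to be a correlation matrix. The blocks are the components of the true graph. A *cross pair* is an unordered pair of variables from different blocks.

Write $S=S_0+C$ and $\Theta=\Theta_0+U$, where $S_0$ and $\Theta_0$ are the block diagonal parts. After centring, $S_{ab}=x_a^\top x_b$ for unit vectors $x_a\in\mathbb R^N$, where $N=n-1$. Assume $\eta<1/4$, and put
$$\mu=n^{-1/4-\eta/2},\qquad\beta=\sigma n^{-\eta/4}.$$
Call $S$ *tame* if $\|C\|_\infty\le\sigma\log n$ and $\|U\|_1\le\mu$.

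For tame $S$ we have $W=S_0+\tilde O(\sigma)$. Each block of $\Theta_0^{-1}$ is dominated, in the positive semidefinite order, by the corresponding block of $W$. Its entries therefore have modulus at most one. Now use the identity $W=\Theta_0^{-1}-\Theta_0^{-1}UW$. Its diagonal blocks give $\Theta_0^{-1}=S_0+\tilde O(\sigma)$, and its other blocks give
$$W_e=-(S_0US_0)_e+\tilde O(\sigma\mu)\qquad\text{for cross pairs }e.\tag{22}$$
Either factor $S_0$ may be replaced by any matrix which differs from it by $\tilde O(\sigma)$.

We shall twice use the following identity for a random rank $k_e\in\{1,\dots,m,\infty\}$, as in Benjamini and Yekutieli (2001):
$$\mathbb E\frac1{k_e}=\sum_{k<m}\frac{\mathbb P(k_e\le k)}{k(k+1)}+\frac{\mathbb P(k_e\le m)}m.\tag{23}$$

### C.1 Total weight of the distant edges

**Lemma 7.** *The sample correlation matrix is tame with probability tending to one.*

*Proof.* We use two facts about a standard Gaussian vector (Ledoux, 2001). By isoperimetry, an odd 1-Lipschitz function $F$ satisfies $\mathbb P(|F|\ge x)\le2\bar\Phi(x)$. By the Poincaré inequality, a Lipschitz function satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

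For each block $B$, choose unit vectors $v_b$ with Gram matrix $\Sigma_{BB}$. We can write $x_b=G_Bv_b/|G_Bv_b|$, where the matrices $G_B$ have independent $\mathcal N(0,1/N)$ entries. With overwhelming probability, $\|S-\Sigma\|_\infty\le\sigma\log n$ and $C_{ab}=x_a^\top G_Bv_b+\tilde O(\sigma^2)$ for $a\notin B$, $b\in B$.

Order the blocks, and put $k_0=\min(m,np)$. For $A<B$, let $\Pi_{AB}$ be the Euclidean projection of $G_B$ on the polyhedron
$$\{H:\ |x_a^\top Hv_b|\le\lambda_{k_0}-2\beta\ \text{ for all }a\in A,\ b\in B\}.$$
Put $H_{AB}=G_B-\Pi_{AB}$ and $C'_{ab}=x_a^\top\Pi_{AB}v_b$. Given block $A$, the variable $C'_{ab}$ is an odd 1-Lipschitz function of $G_B$. By (3),
$$\mathbb P(|C'_{ab}|\ge\lambda_k-2\beta)\lesssim\nu_k/m.\tag{24}$$

The map $G_B\mapsto H_{AB}$ is also odd. Its Jacobian is almost everywhere an orthogonal projection, whose rank is at most the number of active constraints. This is the usual degrees-of-freedom calculation for the lasso (Tibshirani and Taylor, 2012). The Poincaré inequality, applied to each coordinate, and (24) give
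$$\mathbb E\sum_{A<B}\|H_{AB}\|_F^2\lesssim\nu_{k_0}/N\lesssim n^{-3/4-\eta}.\tag{25}$$

Follow the solution along $S_0+tC$ for $0\le t\le1$. At $t=0$, uniqueness and invariance under sign changes of blocks give $U=0$. If $\|U\|_1>\mu$ at $t=1$, continuity gives some $t$ with $\|U\|_1=\mu$. At this $t$ put
$$q=\sum_{A<B}\Big\|\sum_{a\in A,\,b\in B}U_{ab}x_av_b^\top\Big\|_F^2.$$
Summing over cross pairs and using (22), we obtain
$$\sum_e|Z_e||U_e|=\sum_e(W_e-tC_e)U_e\le-q+\Big(q\sum_{A<B}\|H_{AB}\|_F^2\Big)^{1/2}+\sum_e|C'_e||U_e|+\tilde O(\sigma\mu^2).$$
Since $\sum_e|U_e|=\mu/2$, it follows that
$$\beta\mu\le\frac14\sum_{A<B}\|H_{AB}\|_F^2+\sum_e(|C'_e|+2\beta-|Z_e|)_+|U_e|+\tilde O(\sigma\mu^2).\tag{26}$$

Let $k_e=\min\{k:|C'_e|>\lambda_k-2\beta\}$. By construction $k_e>k_0$. Suppose that $U_e\ne0$ and that exactly $k$ entries of $\Theta$ have modulus at least $|U_e|$. Lemma 5 gives $|Z_e|\ge\lambda_k$ and $|U_e|\le p/(k\lambda_m)$. The summand for $e$ in (26) vanishes unless $k\ge k_e$, and so it is $\tilde O(p/k_e)$. This bound does not depend on $t$.

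By (23), (24) and the assumption on $\nu_k$,
$$\mathbb E\sum_e\frac p{k_e}\lesssim p\,\frac{n^{1/4-\eta}}{np}=n^{-3/4-\eta}.$$
By this bound and (25), the right side of (26) is $\tilde O(n^{-3/4-\eta})$ with probability tending to one. The left side is $n^{-3/4-3\eta/4}$, a contradiction. $\square$

### C.2 Stability under rotation of one block

Fix the vectors $x_a$, a block $B$, and a cross pair $e$ with one endpoint in $B$. For $N\times N$ matrices define
$$\|H\|_x=\max_{a\notin B,\,b\in B}|x_a^\top Hx_b|,\qquad\|H\|_\circ=\inf_{H=H_1+H_2}\big(\|H_1\|_F+n^{1/4}\|H_2\|_x\big).$$
For an orthogonal matrix $O$, replace $x_b$ by $Ox_b$ for all $b\in B$. Denote the resulting value of $Z_e$ by $Z_e(O)$. Call $O$ tame if the resulting correlation matrix is tame.

**Lemma 8.** *For large $n$ and all tame $O,O'$,*
$$|Z_e(O)-Z_e(O')|\le\|O-O'\|_\circ+\beta.$$

*Proof.* Primes refer to the solution for $O'$. Monotonicity of the subdifferential gives
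$$\operatorname{tr}\big((Z-Z')(\Theta-\Theta')\big)\ge0.\tag{27}$$

We first bound the contribution of the diagonal blocks. Write the block diagonal part of $W$ as $\Theta_0^{-1}+E$. Then $E\succeq0$, and $\chi:=\operatorname{tr}(E\Theta_0)=-\operatorname{tr}(WU)\lesssim\sigma\mu$. Define $E'$ and $\chi'$ likewise.

Let $y_i$ be the eigenvalues of $\Theta_0^{-1}\Theta_0'$, and put $s=(\sum_i(y_i+y_i^{-1}-2))^{1/2}$. Both $1-y_i$ and $1-y_i^{-1}$ are at most $s$. Hence $\Theta_0-\Theta_0'\preceq s\Theta_0$ and $\Theta_0'-\Theta_0\preceq s\Theta_0'$. The two problems have the same $S_0$, so the diagonal blocks contribute at most
$$-s^2+(\chi+\chi')s\le(\chi+\chi')^2/4\lesssim\sigma^2\mu^2.$$

Cross pairs which avoid $B$ have the same data in both problems. By (22), they contribute a nonpositive quadratic form plus $\tilde O(\sigma\mu^2)$.

For the remaining pairs, put $Y=\sum_{a\notin B,\,b\in B}(U-U')_{ab}x_ax_b^\top$. By (22) and the remark following it,
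$$(Z-Z')_{ab}=-x_a^\top(Y+O-O')x_b+\tilde O(\sigma\mu).$$
For any decomposition $O-O'=H_1+H_2$, (27) therefore implies
$$\|Y\|_F^2+\langle H_1,Y\rangle\le\mu\|H_2\|_x+\tilde O(\sigma\mu^2).$$
It follows that $\|Y+H_1\|_F^2\le\|H_1\|_F^2+2\mu\|H_2\|_x+\tilde O(\sigma\mu^2)$. Thus
$$\begin{aligned}|Z_e-Z'_e|&\le\|H_1\|_F+\|H_2\|_x+\sqrt{2\mu\|H_2\|_x}+\tilde O(n^{-1/4}\mu)\\&\le\|H_1\|_F+n^{1/4}\|H_2\|_x+\tilde O(n^{-1/4}\mu).\end{aligned}$$
Since $n^{-1/4}\mu=\beta n^{-\eta/4}$, the lemma follows. $\square$

### C.3 Concentration on the orthogonal group

The standard concentration inequality on the orthogonal group loses a constant factor in the variance. At our thresholds this would cost a power of $p$. The next lemma recovers the sharp variance for the functions we need. Its proof combines two known ideas: deriving concentration from a Markov process on the group (Chatterjee, 2007), and exploiting a small set of possible gradients (Eldan, 2018).

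**Lemma 9.** *Let $F$ be an odd function on $\mathbb R^{N\times N}$ which is 1-Lipschitz for $\|\cdot\|_\circ$. Let $O$ be Haar distributed on $\mathrm O(N)$. For every fixed $C_1$ and all $x\ge0$,*
$$\mathbb P\big(|F(O)|\ge x+n^{-2/3}\big)\le4\bar\Phi\big(x\sqrt n\,(1-n^{-1/5})\big)+O(n^{-C_1}).$$

*Proof.* By mollification we may assume that $F$ is smooth. By duality, its gradient lies in the convex set
$$\mathcal K=\Big\{\sum_{a\notin B,\,b\in B}\gamma_{ab}x_ax_b^\top:\ \sum|\gamma_{ab}|\le n^{1/4}\Big\}\cap\{\|\cdot\|_F\le1\}.$$

Put $v=2/(N-1)$. Let $\Omega_t$ be an antisymmetric matrix whose upper entries are independent Brownian motions of variance $vt$, independent of $O$. The Itô equation
$$d\Gamma_t=d\Omega_t\,\Gamma_t-\Gamma_t\,dt,\qquad\Gamma_0=I,$$
defines Brownian motion on $\mathrm{SO}(N)$. The process $O_t=\Gamma_tO$ is stationary.

Put $F_s(H)=\mathbb EF(\Gamma_sH)$ and $t_0=\log^2n$. Then $M_t=F_{t_0-t}(O_t)$ is a martingale ending at $F(O_{t_0})$. With $A_t=\nabla F_{t_0-t}(O_t)$, its quadratic variation satisfies
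$$d\langle M\rangle_t=v\big(\|A_t\|_F^2-\operatorname{tr}((A_tO_t^\top)^2)\big)\,dt.\tag{28}$$

*Quadratic variation.* For vectors $y,z$ of length at most one,
$$y^\top(\Gamma_s-e^{-s}I)z=\int_0^se^{-(s-t)}y^\top d\Omega_t\,\Gamma_tz.$$
This integral has quadratic variation at most $v/2$, so it is sub-Gaussian with variance parameter $v/2$. There are polynomially many pairs $(a,b)$. Hence $\mathbb E\|(\Gamma_s-e^{-s}I)H'\|_x\lesssim\sigma$ for each fixed $H'$ with $\|H'\|_F=1$.

Test the identity $\nabla F_s(H)=\mathbb E[\Gamma_s^\top\nabla F(\Gamma_sH)]$ against such $H'$. This gives
$$\big\|\nabla F_s(H)-e^{-s}\,\mathbb E\nabla F(\Gamma_sH)\big\|_F\lesssim n^{1/4}\sigma=n^{-1/4}.$$
The matrix $\bar A=\mathbb E\nabla F(\Gamma_sH)$ belongs to $\mathcal K$. Expanding it in the matrices $x_ax_b^\top$ gives
$$|\operatorname{tr}((\bar AO_t^\top)^2)|\le\sqrt n\,\|O_t\|_x^2.$$

For each $t$, we have $\|O_t\|_x\le\sigma\log n$ with overwhelming probability. Markov's inequality, applied to the measure of the exceptional times, shows that $\int_0^{t_0}\|O_t\|_x^2\,dt\lesssim\sigma^2$ with overwhelming probability. On this event (28) gives
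$$\langle M\rangle_{t_0}\le v\int_0^\infty e^{-2s}ds+\tilde O(vn^{-1/4})=\sigma^2\big(1+\tilde O(n^{-1/4})\big).$$
By time change and the reflection principle, $\mathbb P(|M_{t_0}-M_0|\ge x)$ is at most the bound stated in the lemma.

*Initial value.* Haar measure on $\mathrm{SO}(N)$ satisfies $\operatorname{Var}f\le\frac4{N-2}\mathbb E|\nabla f|^2$ in the Hilbert–Schmidt metric (Meckes, 2019, Chapter 5). Our generator is $v$ times the Laplacian, so its spectral gap is at least $1/3$ for large $N$. Also $|F|\le\sqrt N$ on the group. By Chebyshev's inequality, with overwhelming probability $M_0$ is within $1/n$ of the mean of $F$ over the component of $\mathrm O(N)$ containing $O$.

The means over the two components sum to zero, since $F$ is odd. Multiplication by $I-2yy^\top$, with $y$ an independent uniform unit vector, exchanges the components. The two means therefore differ by at most
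$$n^{1/4}\,\mathbb E\|2Oyy^\top\|_x\lesssim n^{-3/4}.$$
Thus $|M_0|\le n^{-2/3}$ with overwhelming probability. $\square$

### C.4 Completion of the proof

Fix a cross pair $e$ and a block $B$ containing one endpoint. Rotating $B$ by an independent Haar matrix does not change the law of the data. Condition on the unrotated vectors.

The set of tame rotations is symmetric under $O\mapsto-O$, and $Z_e(-O)=-Z_e(O)$. If this set is nonempty, define
$$F_0(H)=\inf_{O\text{ tame}}\big(Z_e(O)+\|H-O\|_\circ\big),\qquad F(H)=\tfrac12\big(F_0(H)-F_0(-H)\big).$$
The function $F$ is odd and 1-Lipschitz for $\|\cdot\|_\circ$. By Lemma 8, it differs from $Z_e$ by at most $\beta$ on tame rotations. Lemma 9 and (3) give, uniformly in $e$ and $k$,
$$\mathbb P(S\text{ is tame},\ |Z_e|\ge\lambda_k)\le(2+o(1))\frac{\nu_k}m+O(n^{-C_1}).$$

For tame $S$ put $k_e=\min\{k:|Z_e|\ge\lambda_k\}$, and otherwise put $k_e=\infty$. If $S$ is tame and $e$ is selected, Lemma 5(ii) gives $k_e\le R$. By Lemma 7 and (23), with $C_1$ large enough,
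$$\mathrm{dFDR}\le o(1)+\sum_{e\text{ cross}}\mathbb E\frac1{k_e}\le(2+o(1))\sum_{k=1}^m\frac{\nu_k-\nu_{k-1}}k+o(1).$$
Since $\mathrm{dFDR}\le1$, the multiplicative error can be absorbed into the additive one. $\square$
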